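# Selected residuals and the rate of residual density estimation for an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Summary:** In the model $Y=m(X)+Z$, Györfi and Walk bounded the $L_1$ error of a kernel estimate of the density of $Z$ by the oracle rate $n^{-2/5}$ plus two error terms of the regression estimate. We remove the first term, and replace the second by the variance of the regression error on a subpopulation selected by the data. For every distribution of $X$ and for a wide family of regression classes, the new bound is optimal up to logarithms whenever it is of order at most $n^{-2/7}$. For Lipschitz $m$ on $\mathbb R^d$ we obtain an explicit rate, attained without knowledge of the design. For $d\le5$ it is minimax for every design, up to a factor $\log^3n$. In every dimension it characterizes the designs which admit the oracle exponent $2/5$. For Lipschitz $m$, the thresholds $2/7$ and $5$ cannot be improved uniformly in the design.

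*AMS subject classifications.* Primary: 62G07; Secondary: 62G08, 62C20.

*Key words and phrases:* regression residual, kernel density estimation, arbitrary design, regression with reject option, minimax lower bound.

## 1 Introduction

Suppose that a response $Y$ is generated from a feature vector $X\in\mathbb R^d$ by
$$Y=m(X)+Z,\tag{1.1}$$
where $Z$ has mean zero and is independent of $X$. Then $m$ is the regression function and $Z$ is the residual. The distribution $\mu$ of $X$, called the design, is arbitrary: it may have atoms, singular parts and unbounded support. From an i.i.d. sample
$$D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$$
one builds an estimate $m_n$ of $m$, which is usually judged by its excess error $\int(m_n-m)^2d\mu$.

Characteristics of $Z$ can often be learned faster than $m$. For the variance, the effect of the unknown $m$ has been studied by Wang et al. [14], Shen et al. [12] and Aronow and Lopatto [1]. Our subject is the density $f$ of $Z$. Since $Z$ has the same law in every part of the feature space, one may ignore the parts where $m$ is hard to estimate. We determine how much this freedom is worth.

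Fix $B\ge16$. Let $\mathcal F_B$ consist of the densities with mean zero and an absolutely continuous derivative such that
$$\|f''\|_1\le B,\qquad \int e^{z^2/B^2}f(z)\,dz\le2 .$$
Let $\mathcal F_0\subset\mathcal F_B$ consist of the twice continuously differentiable densities with mean zero which vanish outside $[-4,4]$ and satisfy $|f''|\le2$. The upper bounds of Sections 2–4 hold on $\mathcal F_B$, and the lower bounds hold already on $\mathcal F_0$. The letters $c,C$ denote positive constants depending only on $B$ and on the kernel below, and in Sections 4 and 5 also on $d$.

## 2 The rate of convergence of the kernel estimate with selected residuals

Devroye et al. [4] proved that residual-based kernel estimates are $L_1$-consistent for all $f$. For a univariate regular design, Efromovich [6] matched the $L_2$ risk of an oracle who observes the residuals. Samb [11] obtained pointwise rates for smooth multivariate designs. The closest result is Theorem 2.1 of Györfi and Walk [7]. For compactly supported $f$ with bounded second derivative, they bound the expected $L_1$ error at the best bandwidth by a multiple of
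$$n^{-2/5}+\mathbb E\Big|\int(m_n-m)\,d\mu\Big|+\mathbb E\int(m_n-m)^2d\mu .\tag{2.1}$$
For Lipschitz $m$, bounded $(X,Y)$ and the partitioning estimate, this gives $n^{-2/5}+n^{-2/(d+2)}$.

We centre the residuals and discard some of them. Samb [11] discards those outside a fixed inner set, to avoid boundary effects. Here the set depends on the data, as in regression with a reject option (cf. Denis et al. [3]), and its probability may tend to zero.

From $D_n$ construct, in any way, regression estimates $m_{n,j}$ and sets $A_{n,j}\subset\mathbb R^d$, $j=1,\dots,J$. As in [7], let $(X_i',Y_i')$, $i\le n$, be a second, independent sample. Let $K$ be a bounded symmetric density with compact support, and $K_h(z)=K(z/h)/h$. Put
$$I_j=\{i:X_i'\in A_{n,j}\},\qquad N_j=|I_j|,\qquad h_j=N_j^{-1/5}.$$
For $i\in I_j$, let $e_{ij}$ be $Y_i'-m_{n,j}(X_i')$ minus the average of these numbers over $I_j$. Define
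$$f_{n,j}(z)=\frac1{N_j}\sum_{i\in I_j}K_{h_j}(z-e_{ij}),\qquad s_j^2=\frac1{N_j}\sum_{i\in I_j}e_{ij}^2 .$$
Call $j$ eligible if $N_j\ge\ell$, where $\ell=1$ for $J=1$ and $\ell=\log^6(nJ)$ otherwise. Our estimate is $f_n=f_{n,\hat\jmath}$, where
$$\hat\jmath\ \text{ minimizes }\ s_j^2+N_j^{-2/5}\ \text{ among the eligible } j.\tag{2.2}$$
If no index is eligible, put $f_n=K$. Finally, let
$$V(g,A)=\inf_{b\in\mathbb R}\frac1{\mu(A)}\int_A(g-m-b)^2d\mu ,$$
with $V(g,A)=\infty$ if $\mu(A)=0$.

**Theorem 2.1** *Assume (1.1) with $f\in\mathcal F_B$. Then for all $\mu$, $m$ and $n\ge2$,*
$$\mathbb E\|f_n-f\|_1\le C\,\mathbb E\min\Big\{1,\ \min_{j\le J}\Big[(n\mu(A_{n,j}))^{-2/5}+\frac{\ell}{n\mu(A_{n,j})}+V(m_{n,j},A_{n,j})\Big]\Big\}.\tag{2.3}$$

PROOF. First condition on $D_n$ and $X_1',\dots,X_n'$. The variables $Z_i'=Y_i'-m(X_i')$ remain i.i.d. with density $f$. Fix an eligible $j$, omit it from the notation, and let sums run over $I$. Let $\delta_i$ be $(m-m_{n,j})(X_i')$ minus the average of these values, and put
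$$v=\frac1N\sum\delta_i^2,\qquad t=N^{-2/5},\qquad\bar Z=\frac1N\sum Z_i'.$$
Then $e_{ij}=Z_i'+\delta_i-\bar Z$, so that
$$f_{n,j}(z)=g(z+\bar Z),\qquad g(z)=\frac1N\sum K_h(z-Z_i'-\delta_i).$$
Taylor's formula gives
$$\|f(\cdot-y)-f+yf'\|_1\le By^2/2 .\tag{2.4}$$
The case $y=1$ shows that $\|f'\|_1\le2+B/2$. Hence $\|f_{n,j}-f\|_1\le\|g-f\|_1+C|\bar Z|$.

The function $\mathbb Eg$ is the convolution of $f$ with a distribution of mean zero and variance $v+h^2\int z^2K(z)dz$. Thus (2.4) yields $\|\mathbb Eg-f\|_1\le C(t+v)$. Further,
$$\operatorname{Var}g(z)\le\frac1{N^2}\sum\mathbb EK_h^2(z-Z_i'-\delta_i)=\frac{\|K\|_2^2}{Nh}\,w(z),$$
where $w$ is a density with second moment at most $C+v$. By the Cauchy–Schwarz inequality, $(\int\sqrt w)^2\le\pi\int(1+z^2)w(z)dz$. Therefore $\mathbb E\|g-\mathbb Eg\|_1\le Ct\sqrt{1+v}\le C(t+v)$.

Changing one $Z_i'$ changes $\|g-f\|_1$ by at most $2/N$. By the bounded differences inequality, the sub-Gaussian tail bound and Bernstein's inequality (see [2]), the following hold outside an event of probability $Ce^{-cNt^2}=Ce^{-cN^{1/5}}$:
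$$\|g-f\|_1\le\mathbb E\|g-f\|_1+t,\qquad|\bar Z|\le\frac t4,$$
$$\Big|\frac1N\sum Z_i'^2-\mathbb EZ^2\Big|\le\frac t8,\qquad\Big|\frac2N\sum\delta_iZ_i'\Big|\le\frac{\sqrt{vt}}2 .$$
Since $s^2=N^{-1}\sum Z_i'^2-\bar Z^2+v+2N^{-1}\sum\delta_iZ_i'$, they imply
$$\|f_{n,j}-f\|_1\le C(t_j+v_j),\qquad\tfrac12(t_j+v_j)\le s_j^2+t_j-\mathbb EZ^2\le\tfrac32(t_j+v_j).\tag{2.5}$$

The probability that (2.5) fails for some eligible index is at most $Ct_1$ if $J=1$. Otherwise it is at most $CJ\exp(-c\log^{6/5}(nJ))\le C/n$. If there is no failure, then (2.2) gives $t_{\hat\jmath}+v_{\hat\jmath}\le3(t_j+v_j)$ for every eligible $j$. As $\|f_n-f\|_1\le2$, the conditional risk is at most $C(t_j+v_j)$ for every eligible $j$.

Now condition on $D_n$ only. Let $j$ attain the inner minimum in (2.3), and put $q=\mu(A_{n,j})$. If $nq<2\ell$, the trivial bound $2$ suffices. Otherwise Chebyshev's inequality gives $\mathbb P\{N_j<nq/2\}\le4/(nq)$. On the complement, $j$ is eligible and $t_j\le(nq/2)^{-2/5}$. Given $I_j$, the points $X_i'$, $i\in I_j$, are i.i.d. with law $\mu(\cdot\mid A_{n,j})$, so the conditional mean of $v_j$ is at most $V(m_{n,j},A_{n,j})$. This proves (2.3). □

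For $J=1$ and $A_{n,1}=\mathbb R^d$ we get (2.1) without its middle term and without compact support. Section 4 shows that other sets can improve the bound by a power of $n$.

## 3 A lower bound for arbitrary design

Fix a class $\mathcal F$ with $\mathcal F_0\subset\mathcal F\subset\mathcal F_B$. For a class $\mathcal M$ of regression functions define
$$R_n(\mathcal M,\mu)=\inf_{\hat f}\sup_{m\in\mathcal M,\,f\in\mathcal F}\mathbb E\|\hat f-f\|_1,$$
$$R_n^*(\mathcal M,\mu)=\inf_{(m_n,A_n)}\sup_{m\in\mathcal M,\,f\in\mathcal F}\mathbb E\min\big\{1,(n\mu(A_n))^{-2/5}+V(m_n,A_n)\big\}.$$
The infima run over all procedures based on $D_n$. These may be randomized and may depend on $\mathcal M$ and $\mu$. Theorem 2.1 gives $R_{2n}\le CR_n^*$, and we now prove a converse.

Hiding properties of the noise behind a random regression function is a familiar device in variance estimation [14], [12]. We use a Gaussian process. Let $\nu=4n$ and
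$$G(x)=\sum_k\xi_kg_k(x),$$
with finitely many nonzero terms at each $x$. The $\xi_k$ and $W_1,\dots,W_\nu$ are standard normal, $X_1,\dots,X_\nu$ have law $\mu$, and all these variables are independent. The posterior variance
$$\sigma^2(x)=\operatorname{Var}\big(G(x)\mid X_i,\ G(X_i)+W_i,\ i\le\nu\big)$$
depends only on $x$ and the $X_i$.

**Lemma 3.1** *Let $0<h\le n^{-1/7}$ and $T\ge2\sqrt{\log n}$. Assume that*

*(i) with probability at least $1/4$, at most $h^{-5}$ indices $i\le\nu$ satisfy $\sigma(X_i)\le h$;*

*(ii) there is a random function $\tilde m\in\mathcal M$, determined by the $\xi_k$, such that with probability at least $9/10$, $\tilde m(X_i)=G(X_i)/T$ for all $i\le\nu$.*

*If $n$ exceeds an absolute constant, then*
$$R_n(\mathcal M,\mu)\ge\frac{c\,h^2}{T^2\log^2n}.$$

PROOF. *Step 1: the densities.* Put
$$p=\lceil\log_2n\rceil,\qquad\delta=\frac h{T\sqrt p},\qquad M=\Big\lfloor\frac1{(p+1)\delta}\Big\rfloor .$$
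Then $M\to\infty$ and $M\ge1/(4p\delta)$ for large $n$, uniformly in $h$ and $T$. Fix a nonzero $C^2$ function $0\le\beta\le1$ which vanishes outside $[0,1]$. For $\varepsilon\in\{-1,1\}^M$ let
$$u_\varepsilon(z)=\sum_{l=0}^{M-1}\varepsilon_l\sum_{k=0}^p(-1)^k2^{-p}\binom pk\beta\big(z/\delta-l(p+1)-k\big).$$
This function vanishes outside $[0,1]$, and
$$|u_\varepsilon|\le1,\qquad|u_\varepsilon'|\le C/\delta,\qquad\int u_\varepsilon(z)dz=\int zu_\varepsilon(z)dz=0.$$
It is $2^{-p}$ times the $p$th difference, with step $\delta$, of a function bounded by $1$. The $N(0,s^2)$ density $\varphi_s$ satisfies $\|\varphi_s^{(p)}\|_1\le s^{-p}\sqrt{p!}$, because the $p$th Hermite polynomial has second moment $p!$. Moving the differences onto $\varphi_s$, we get
$$\|u_\varepsilon*\varphi_s\|_\infty\le2^{-p}(\delta\sqrt p/s)^p\le1/n\qquad\text{for }s\ge h/T.\tag{3.1}$$

Let $U_1,\dots,U_\nu$ be further independent variables. Their common density is the convolution of the uniform density on $[-5/2,5/2]$ with the density $1+\cos2\pi z$ on $[-1/2,1/2]$. Let $f_0$ be the density of
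$$\tilde Z_i=U_i+T^{-1}W_i\mathbf 1_{\{|W_i|\le T\}}.$$
It is symmetric and $C^2$, vanishes outside $[-4,4]$, equals $1/5$ on $[-1,1]$, and satisfies $|f_0''|\le2\pi/5$. Hence, with $a=\delta^2/\max\{1,\|\beta''\|_\infty\}$,
$$f_\varepsilon:=f_0\cdot(1+au_\varepsilon)=f_0+au_\varepsilon/5\in\mathcal F_0 .$$
In terms of the Hamming distance $d_H$,
$$\|f_\varepsilon-f_{\varepsilon'}\|_1=\tfrac25a\delta\|\beta\|_1\,d_H(\varepsilon,\varepsilon').\tag{3.2}$$

*Step 2: two experiments.* Draw $\varepsilon$ uniformly and independently of everything else. In the first experiment, form the pairs $(X_i,\tilde m(X_i)+\tilde Z_i)$, $i\le\nu$, and accept the $i$th pair with probability $(1+au_\varepsilon(\tilde Z_i))/2$. The overall acceptance probability is $1/2$. Given $\tilde m$, $\varepsilon$ and the set of accepted indices, the accepted pairs are i.i.d. from (1.1) with parameters $(\tilde m,f_\varepsilon)$. Fewer than $n$ pairs are accepted with probability at most $1/n$.

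Apply an arbitrary estimate $\hat f$ to the first $n$ accepted pairs, and let $\hat\varepsilon$ minimize $\|\hat f-f_{\hat\varepsilon}\|_1$. If too few pairs are accepted, give $\hat\varepsilon$ a fixed value.

The second experiment is the same, with $G/T$ in place of $\tilde m$ and $Z_i=U_i+W_i/T$ in place of $\tilde Z_i$. Use the same auxiliary randomization in both. Then they give the same $\hat\varepsilon$ except with probability $1/10+2\nu e^{-T^2/2}\le1/10+8/n$. We show below that in the second experiment
$$\mathbb P\{d_H(\hat\varepsilon,\varepsilon)>M/4\}\ge1/5.\tag{3.3}$$
Consequently, in the first experiment, with probability at least $1/20$ enough pairs are accepted and $d_H(\hat\varepsilon,\varepsilon)>M/4$. By (3.2) and the triangle inequality, the maximal risk of $\hat f$ is then at least $ca\delta M\ge ch^2/(T^2p^2)$, as asserted.

*Step 3: the information about $\varepsilon$.* Consider the second experiment, and condition on design points for which the event in (i) holds. Let $\chi_i=1$ if the $i$th pair is accepted, and $\chi_i=-1$ otherwise. Put
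$$\mathcal Y=(U_i,\ G(X_i)+W_i)_{i\le\nu}.$$
Then $\mathcal Y$ is independent of $\varepsilon$, and $\hat\varepsilon$ is computed from $(\mathcal Y,\chi)$. Define vectors $\alpha,\alpha'\in\mathbb R^\nu$ by
$$\alpha_i=\mathbb E\{u_\varepsilon(Z_i)\mid\mathcal Y,\varepsilon\},\qquad\alpha_i'=\mathbb E\{u_\varepsilon(Z_i)\mid\mathcal Y,\varepsilon,\chi\}.$$
Write $H$ for entropy and $\mathrm I$ for mutual information. A random sign with mean $b$ has entropy at least $\log2-b^2$. So the chain rule and Jensen's inequality give
$$\begin{aligned}\mathrm I(\varepsilon;\mathcal Y,\chi)&\le\sum_i\big(\log2-H(\chi_i\mid\chi_1,\dots,\chi_{i-1},\mathcal Y,\varepsilon)\big)\\&\le a^2\sum_i\mathbb E\big(\mathbb E\{u_\varepsilon(Z_i)\mid\chi_1,\dots,\chi_{i-1},\mathcal Y,\varepsilon\}\big)^2\le a^2\,\mathbb E\|\alpha'\|^2.\end{aligned}\tag{3.4}$$

Given $(\mathcal Y,\varepsilon)$, the law $P$ of $\mathbf Z=(Z_1,\dots,Z_\nu)$ is Gaussian. Its covariance matrix is at most $T^{-2}$ times the identity and has diagonal entries $\sigma^2(X_i)/T^2$. By (3.1),
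$$\|\alpha\|^2\le h^{-5}+\nu/n^2\le2h^{-5}.$$

Gaussian concentration and the transportation lemma ([2], Theorem 5.5 and Lemma 4.18) state that for every $\lambda$-Lipschitz function $F$ and every law $P'$,
$$\Big(\int F\,dP'-\int F\,dP\Big)^2\le2\lambda^2T^{-2}\,\mathrm{KL}(P'\|P).$$
Let $P'$ be the law of $\mathbf Z$ given $(\mathcal Y,\varepsilon,\chi)$. Take $F(z)=\sum\theta_iu_\varepsilon(z_i)$, where $\theta$ is a unit vector parallel to $\alpha'-\alpha$. Then $\lambda\le C/\delta$, and averaging gives
$$\mathbb E\|\alpha'-\alpha\|^2\le C\delta^{-2}\,\mathrm I(\mathbf Z;\chi\mid\mathcal Y,\varepsilon)\le C\delta^{-2}\nu a^2 .$$
The last inequality holds because, given $(\mathbf Z,\mathcal Y,\varepsilon)$, the $\chi_i$ are independent signs with means in $[-a,a]$.

Insert these bounds into (3.4), and use $a\le\delta^2$ and $n\le h^{-7}$:
$$\mathrm I(\varepsilon;\mathcal Y,\chi)\le C(\delta^4h^{-5}+n\delta^6)\le\frac C\delta\Big[\Big(\frac\delta h\Big)^5+\Big(\frac\delta h\Big)^7\Big]\le CMp^{-3/2}.$$
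A Hamming ball of radius $M/4$ has uniform probability at most $e^{-M/8}$. Fano's inequality therefore bounds the conditional probability of $d_H(\hat\varepsilon,\varepsilon)\le M/4$ by $8(CMp^{-3/2}+\log2)/M$. This is below $1/5$ for large $n$, and (i) gives (3.3). □

We say that $\mathcal M$ satisfies condition $(\mathrm G_{n,\tau})$ if there are finitely many $g_k\in\mathcal M$ with the following two properties.

- Every $m\in\mathcal M$ is within $n^{-2}$ of some $g_k$ in $L_2(\mu)$.
- For every probability vector $(\pi_k)$ and every $T\ge\tau$, the function $T^{-1}\sum_k\sqrt{\pi_k}\,\xi_kg_k$ belongs to $\mathcal M$ with probability at least $9/10$.

Suppose that $\mathcal M$ is totally bounded in $L_2(\mu)$ and is the unit ball of a norm of type 2, that is, $\mathbb E\|\sum\xi_kg_k\|^2\le\tau_0^2\sum\|g_k\|^2$ for all finite families $(g_k)$. Then Markov's inequality gives the condition with $\tau=4\tau_0$. This covers totally bounded balls of Hilbert spaces and of the Sobolev spaces $W^{s,q}$, $2\le q<\infty$.

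Another example is $\{\sum\theta_l\psi_l:|\theta_l|\le1\}$ with bounded functions $\psi_l$, provided the tail after $n^{O(1)}$ terms is uniformly below $n^{-2}/2$. A union bound over the retained coefficients gives $\tau=O(\sqrt{\log n})$. This covers Hölder balls of any order on a cube, in a wavelet norm.

**Theorem 3.2** *Let $\mu$ be arbitrary, assume $(\mathrm G_{n,\tau})$, and put $n'=4n\lceil\log_2n\rceil$. Then for $n\ge n_0(B)$,*
$$R_n(\mathcal M,\mu)\ge c\,\frac{\min\{R^*_{n'}(\mathcal M,\mu),\,n^{-2/7}\}}{(\tau^2+\log n)\log^2n}.$$

PROOF. We replace a least favourable prior by the Gaussian prior with the same second moments. This idea comes from the theory of linear minimax estimation (cf. Donoho et al. [5], Juditsky and Nemirovski [9]).

Write $R^*=R^*_{n'}(\mathcal M,\mu)$, and note that $R^*\ge n'^{-2/5}$. Let $\Lambda_m$ be the loss in the definition of $R^*$. If $m$ is within $n^{-2}$ of $g_k$, then
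$$\Lambda_m\le2\Lambda_{g_k}+2n'n^{-4},$$
because both losses equal $1$ unless the selected set has measure at least $1/n'$. The two laws of the sample differ by at most $Cn'n^{-2}$ in total variation, since $\|f'\|_1\le C$. So for large $n$, every procedure has maximal risk at least $R^*/3$ over the $g_k$.

The vectors which dominate $(\sup_f\mathbb E_{g_k,f}\Lambda_{g_k})_k$ for some randomized procedure form a convex set. By separation there is a probability vector $\pi$ such that
$$\sum_k\pi_k\sup_f\mathbb E_{g_k,f}\Lambda_{g_k}\ge R^*/3\quad\text{for every procedure.}\tag{3.5}$$
Put
$$G=\sum_k\sqrt{\pi_k}\,\xi_kg_k,\quad h^2=\min\Big\{\frac{R^*}{6(1+B^2)},n^{-2/7}\Big\},\quad q=\frac1{nh^5},\quad A=\{x:\sigma(x)\le h\}.$$
We claim that the event $E=\{\mu(A)\le q\}$ has probability at least $1/2$.

The posterior mean of $G(x)$ is $\sum_iw_i(x)(G(X_i)+W_i)$, with weights depending only on $x$ and the design points, and
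$$\sigma^2(x)=\sum_k\pi_k\Big(g_k(x)-\sum_iw_i(x)g_k(X_i)\Big)^2+\sum_iw_i(x)^2.$$
Since $\mathbb EZ^2\le B^2$, the estimate $\sum_iw_i(x)Y_i$ has conditional mean squared error at most $B^2\sigma^2(x)$, after maximizing over $f$ and averaging over $\pi$.

Suppose the claim fails. Split $n'$ observations into $\lceil\log_2n\rceil$ blocks of size $\nu$. Use this estimate and the set $A$ from the first block in which $\mu(A)>q$. There is no such block with probability at most $1/n$. The left side of (3.5) is then at most
$$1/n+(n'q)^{-2/5}+B^2h^2\le1/n+R^*/6<R^*/3,$$
a contradiction.

Let $\sigma_i$ and $A_i$ be defined like $\sigma$ and $A$, but without the $i$th observation. Then $A_i\subset A$, and
$$\sigma^2(X_i)=\frac{\sigma_i^2(X_i)}{1+\sigma_i^2(X_i)}.$$
So $\sigma(X_i)\le h/2$ implies $X_i\in A_i$. As $X_i$ is independent of $A_i$, the number $N$ of indices with $\sigma(X_i)\le h/2$ satisfies
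$$\mathbb E\{N\mathbf 1_E\}\le\sum_i\mathbb P\{X_i\in A_i,\ \mu(A_i)\le q\}\le\nu q=4h^{-5}.$$
Hence $\mathbb P\{N\le16h^{-5}\}\ge1/2-1/4$, which gives (i) for $h/2$. Take $T=\max\{\tau,2\sqrt{\log n}\}$. Let $\tilde m=G/T$ if this function is in $\mathcal M$, and $\tilde m=g_1$ otherwise. Then (ii) holds, and Lemma 3.1 completes the proof. □

Thus, at rates faster than $n^{-2/7}$ and up to logarithmic factors in the risk and the sample size, estimating $f$ is as hard as estimating $m$ on a subpopulation of one's choice.

## 4 Application for kernel regression estimation

Let $S_{x,r}$ be the closed ball with centre $x$ and radius $r$. Put $r_j=2^{-j}$ for $j=1,\dots,J=\lceil\log_2n\rceil$. We use the window estimates, and keep a point only if its window contains enough observations:
$$m_{n,j}(x)=\frac{\sum_iY_i\mathbf 1_{\{X_i\in S_{x,r_j}\}}}{\sum_i\mathbf 1_{\{X_i\in S_{x,r_j}\}}},\qquad A_{n,j}=\Big\{x:\sum_i\mathbf 1_{\{X_i\in S_{x,r_j}\}}\ge r_j^{-2}\Big\},\tag{4.1}$$
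with $0/0=0$. The resulting $f_n$ needs no knowledge of $\mu$, $B$ or the Lipschitz constant of $m$.

The design enters the rate through the concentration function
$$Q(h)=\sup\{\mu(A):A\text{ is a union of at most }h^{-3}\text{ balls of radius }h\},\qquad0<h\le1.$$
Define
$$\rho_n(\mu)=\inf_{0<h\le1}\Big\{h^2+\frac1{nh^3Q(h)}\Big\}.$$
Always $\rho_n(\mu)\ge n^{-2/5}$. Let $\mathcal L$ be the class of $1$-Lipschitz functions on $\mathbb R^d$ which are bounded by $1$.

**Corollary 4.1** *Let $\mu$ be any distribution on $\mathbb R^d$. If $m$ is $L$-Lipschitz and $f\in\mathcal F_B$, then the estimate given by (2.2) and (4.1) satisfies*
$$\mathbb E\|f_n-f\|_1\le C(1+L^2)\rho_n(\mu)+C\rho_n(\mu)^{5/2}\log^6n.\tag{4.2}$$
*Conversely, for $n\ge n_0(d)$,*
$$R_n(\mathcal L,\mu)\ge c\,\frac{\min\{\rho_n(\mu),n^{-2/7}\}}{\log^3n}.\tag{4.3}$$

PROOF. Write $\rho=\rho_n(\mu)$. For (4.2) we may assume $\rho\le1/256$. Choose $j$ such that $r=r_j$ satisfies $16\rho\le r^2<64\rho$. Given the $X_i$, the mean squared error of $m_{n,j}(x)$ is at most $(L^2+B^2)r^2$ for every $x\in A_{n,j}$. This bounds the conditional mean of $V(m_{n,j},A_{n,j})$ whenever $\mu(A_{n,j})>0$.

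By the definition of $\rho$, there are an $h$ with $h^2\le2\rho$ and a union of at most $h^{-3}$ balls of radius $h$ whose mass $q$ satisfies
$$nq\ge h^{-3}/(4\rho)\ge c\rho^{-5/2}.$$
Partition this union into at most $h^{-3}$ cells of diameter at most $2h\le r$. A cell containing at least $r^{-2}$ of the $X_i$ lies in $A_{n,j}$.

The cells of mass below $2r^{-2}/n$ have total mass at most $2h^{-3}r^{-2}/n\le q/2$. By Chebyshev's inequality, each other cell contains fewer than $r^{-2}$ points with probability at most $2r^2$. By Markov's inequality, the cells for which this happens have total mass at most $q/4$, except with probability $8r^2$. Hence $\mu(A_{n,j})\ge q/4$ with probability at least $1-8r^2$, and (4.2) follows from Theorem 2.1.

For (4.3), let $\kappa$ be the number of unit balls needed to cover $[-1,1]^d$. Put
$$r^2=\min\{2^{-d-7}\rho/\kappa,\ n^{-2/7}\},\qquad G(x)=r\sum_{z\in\mathbb Z^d}\xi_z\,(1-\|x/r-z\|_\infty)_+ .$$
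The $z$th term vanishes outside the cube $C_z=rz+(-r,r)^d$, and each point lies in at most $2^d$ of these cubes. Let $T=2^{d+2}\sqrt{\log n}$, and obtain $\tilde m$ from $G/T$ by deleting the terms with $|\xi_z|>2\sqrt{\log n}$. Then $\tilde m\in\mathcal L$. It differs from $G/T$ at some $X_i$ with probability at most $2^{d+1}\nu n^{-2}$, so (ii) of Lemma 3.1 holds.

Since $r^2\le\rho/2$, the definition of $\rho$ gives $nQ(r)\le2r^{-3}/\rho$. So any union of at most $r^{-3}$ cubes has mass at most
$$\kappa Q(r)\le2^{-d-6}r^{-5}/n.$$
Call $C_z$ heavy if $\nu\mu(C_z)\ge r^{-2}/4$. A union of $\lfloor r^{-3}\rfloor$ heavy cubes would have mass at least $2^{-d-5}r^{-5}/n$. Hence there are fewer heavy cubes than this, and their union has mass at most $r^{-5}/n$.

For given $i$, choose $z$ with $\|X_i/r-z\|_\infty\le1/2$, and let $n_z$ be the number of design points in $C_z$. Revealing all coefficients other than $\xi_z$ can only decrease the posterior variance, so
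$$\sigma^2(X_i)\ge\frac{r^2/4}{1+r^2n_z}.$$
Thus $\sigma(X_i)\le r/3$ forces $n_z\ge\frac54r^{-2}\ge r^{-2}+1$. If $C_z$ is not heavy, Chernoff's bound shows that this has probability at most $(e/4)^{r^{-2}}$, given $X_i$. As $r^{-2}\ge n^{2/7}$, the expected number of indices with $\sigma(X_i)\le r/3$ is at most
$$4r^{-5}+\nu(e/4)^{r^{-2}}\le5r^{-5}.$$
By Markov's inequality, (i) holds for $h=r/3$, and Lemma 3.1 gives (4.3). □

Some ball carries half of $\mu$, so $Q(h)\ge c_\mu\min\{1,h^{d-3}\}$ and
$$\rho_n(\mu)=O\big(n^{-2/5}+n^{-2/(d+2)}\big).\tag{4.4}$$
In particular the last term of (4.2) is negligible for every fixed $\mu$. The rate which [7] obtained for partitioning estimates therefore holds here without boundedness of $X$ or $Y$, and without the additional bias term in their Corollary 4.1 for window estimates.

For many designs the rate is polynomially faster than (4.4).

- Suppose that with positive probability $X$ lies in a Lipschitz image of $[0,1]^3$, for example because all but three coordinates vanish. Then $Q$ is bounded away from zero, and the rate is $n^{-2/5}$ in every dimension.
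- Let $d\ge4$, and let $\mu$ have a density proportional to $\|x\|^{-s}$ on the unit ball, $0<s<d$. Comparison with a centred ball of volume $h^{d-3}$ gives $Q(h)\asymp h^{(d-3)(1-s/d)}$. So $\rho_n(\mu)\asymp n^{-2/(5+(d-3)(1-s/d))}$. For $d=4$ and $s=2$ this is $n^{-4/11}$ instead of $n^{-1/3}$, and by (4.3) the exponent $4/11$ is optimal.

**Corollary 4.2** *(a) If $d\le5$, then for every $\mu$ and all large $n$,*
$$c_\mu\,\rho_n(\mu)/\log^3n\le R_n(\mathcal L,\mu)\le C\rho_n(\mu).$$
*These bounds hold uniformly over the designs on $[0,1]^d$.*

*(b) For every $d$ and $\mu$, one has $R_n(\mathcal L,\mu)=n^{-2/5+o(1)}$ if and only if $Q(h)=h^{o(1)}$ as $h\to0$.*

PROOF. Split the sample into halves and note that $\rho_{\lfloor n/2\rfloor}\le3\rho_n$. Part (a) then follows from (4.2)–(4.4), since (4.4) is uniform over designs on $[0,1]^d$. The choice $h=n^{-1/5}$ gives the sufficiency in (b).

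Conversely, if $R_n=n^{-2/5+o(1)}$, then (4.3) gives $\rho_n=n^{-2/5+o(1)}$. Near-minimizers $h_n$ in the definition of $\rho_n$ must satisfy $h_n=n^{-1/5+o(1)}$ and $Q(h_n)=n^{o(1)}$. For $h\ge h'$, keeping the heaviest cells of a partitioned union shows $Q(h)\ge\frac12(h'/h)^3Q(h')$. For $h<h'$, covering each ball by smaller balls shows $Q(h)\ge c(h/h')^dQ(h')$. Apply these bounds with $h'=h_n$ and $n=\lceil h^{-5}\rceil$. □

## 5 The thresholds cannot be improved

The term $n^{-2/7}$ in (4.3) marks a real change. At slower rates, pairs of residuals carry useful information even where $m$ is poorly estimated. The example below has many small groups with unknown means, as in Neyman and Scott [10]. Hall and Yao [8] also used within-group characteristic functions to recover an error distribution.

**Theorem 5.1** *Let $d\ge6$, $\mathcal F=\mathcal F_0$ and $1/4<\gamma<2/7$. There are $\eta>0$ and designs $\mu_n$ on $[0,1]^d$ such that for large $n$,*
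$$\rho_n(\mu_n)\ge n^{-\gamma}/2\qquad\text{and}\qquad R_n(\mathcal L,\mu_n)\le n^{-\gamma-\eta}.$$

PROOF. Put $r=n^{-\gamma/2}$ and $M=\lceil nr^2\rceil$. Then $nr^7$ is a positive power of $n$, and $M=o(r^{-6})$. Choose $M+1$ points in $[0,1]^d$ with mutual distances above $2r$. One of them, the heavy atom, gets mass $r^{-5}/n$, and the $M$ light atoms share the rest equally. For $h\le r$ we have
$$nQ(h)\le r^{-5}+h^{-3}r^{-2}\le2h^{-3}r^{-2},$$
which gives $\rho_n(\mu_n)\ge r^2/2$.

Let $N=\lfloor r^{-5}/4\rfloor$ and $k=\lfloor r^{-2}/8\rfloor$. Except with probability $(M+1)e^{-cr^{-2}}$, the heavy atom receives at least $2N$ observations and each light atom at least $2k$. In the exceptional case put $\hat f=0$. Otherwise condition on the design points and discard surplus observations.

Let $\psi(z)=(e^{\mathrm i\pi jz/4})_{j\ge1}$ and $b=\mathbb E\psi(Z)$. As $f$ and $f''$ are bounded, Parseval's identity gives
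$$\sum_jj^4|b_j|^2\le C,\qquad\mathbb E|v^*\psi(Z+y)|^2\le C\|v\|^2\tag{5.1}$$
for all real $y$ and all finitely supported $v$. An estimate $\tilde b$ of $b$ defines a Fourier series estimate $\hat f$ on $[-4,4]$ with $\|\hat f-f\|_1\le\sqrt2\,\|\tilde b-b\|$.

At the heavy atom, subtract the mean of the first $N$ responses from the other $N$. This gives values $Z_i-\zeta$ with $\mathbb E\zeta^2\le C/N$. Let $\hat b$ be the average of the vectors $\psi(Z_i-\zeta)$. Given $\zeta$, its mean has entries $b_je^{-\mathrm i\pi j\zeta/4}$. So by (5.1), every orthogonal projection $\Pi$ involving finitely many coordinates satisfies
$$\mathbb E\|\Pi\hat b-b\|^2\le Cr^5(1+\operatorname{rank}\Pi)+\|b-\Pi b\|^2.\tag{5.2}$$

We take $\tilde b=\Pi\hat b$ and construct $\Pi$ from the light atoms. Let $\theta=n^{-3\eta}$ with $\eta$ small. On the coordinates $j\le\theta/r$ let $\Pi$ be the identity, and on $j>1/(\theta r)$ let it be zero. Split the other coordinates into at most $C\theta^{-4}$ blocks of at most $w=\theta^3/r$ consecutive indices.

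Fix a block, and let $\psi_\circ,b_\circ$ be the restrictions of $\psi,b$ to it. For small $\eta$ we have $1\le w\le k$ and $\|b_\circ\|^2\le C(r/\theta)^4\le1/k$. At a light atom, subtract the mean of $k$ responses from the other $k$. This gives $Z_i-\bar Z$, $i\le k$, with $\bar Z$ independent of these $Z_i$. Form the Hermitian matrix
$$\Gamma=\frac1{k(k-1)}\sum_{i\ne l}\psi_\circ(Z_i-\bar Z)\,\psi_\circ(Z_l-\bar Z)^*.$$
Let $\hat\Gamma$ be its average over the light atoms, and let $e$ be a unit eigenvector for the largest eigenvalue of $\hat\Gamma$. On this block put $\Pi=ee^*$. Comparing the Rayleigh quotients of $\hat\Gamma$ at $e$ and at $b_\circ$ gives, in operator norm,
$$\|b_\circ-ee^*b_\circ\|^2=\|b_\circ\|^2-|e^*b_\circ|^2\le2\|\hat\Gamma-b_\circ b_\circ^*\|.\tag{5.3}$$
The entries of $\mathbb E\Gamma$ are $b_j\bar b_{j'}\,\mathbb Ee^{-\mathrm i\pi(j-j')\bar Z/4}$. Since $\mathbb E\bar Z=0$, the last factor is within $Cw^2/k\le C\theta^6$ of $1$. Hence
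$$\|\mathbb E\Gamma-b_\circ b_\circ^*\|\le C\theta^6\|b_\circ\|^2.\tag{5.4}$$

Next we bound $\|\mathbb E\Gamma^2\|$. The shift by $\bar Z$ conjugates $\Gamma$ by an independent unitary matrix, so we may take $\bar Z=0$. With $\psi_i=\psi_\circ(Z_i)$ and $s=\sum\psi_i$,
$$k(k-1)\Gamma=ss^*-\sum\psi_i\psi_i^*.$$
For a unit vector $v$, the variables $v^*\psi_i$ have modulus at most $\sqrt w$, second moment at most $C$, and mean of modulus at most $k^{-1/2}$. Therefore $\mathbb E|v^*s|^4\le C(k^2+kw)\le Ck^2$. By the Cauchy–Schwarz inequality,
$$v^*\,\mathbb E(ss^*)^2\,v=\sum_j\mathbb E|s_j|^2|v^*s|^2\le Cwk^2.$$
Also $\|\mathbb E(\sum\psi_i\psi_i^*)^2\|\le C(kw+k^2)$ by (5.1). Thus $\|\mathbb E\Gamma^2\|\le Cw/k^2$, while $\|\Gamma\|\le w$.

The matrix Bernstein inequality ([13], Theorem 6.1.1) states that independent centred Hermitian matrices $H_l$ of order at most $w$ and norm at most $\lambda$ satisfy
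$$\mathbb E\Big\|\sum H_l\Big\|\le\Big(2\Big\|\sum\mathbb EH_l^2\Big\|\log(2w)\Big)^{1/2}+\frac\lambda3\log(2w).$$
It gives
$$\mathbb E\|\hat\Gamma-\mathbb E\Gamma\|\le C\Big(\sqrt{\frac w{k^2M}}+\frac wM\Big)\log n\le\frac{Cr^4\log n}{\sqrt{nr^7}}.\tag{5.5}$$

Sum (5.3)–(5.5) over the blocks. By (5.1), $\sum\|b_\circ\|^2\le C(r/\theta)^4$, and the coordinates $j>1/(\theta r)$ contribute at most $C(\theta r)^4$. Also $\operatorname{rank}\Pi\le\theta/r+C\theta^{-4}$. Since $\Pi$ is independent of $\hat b$, (5.2) yields
$$\mathbb E\|\tilde b-b\|^2\le Cr^4\Big(\theta+\frac r{\theta^4}+\theta^2+\frac{\log n}{\theta^4\sqrt{nr^7}}\Big).$$
For small $\eta$ and large $n$ this is at most $C\theta r^4$. The $L_1$ risk is then at most $C\theta^{1/2}r^2\le n^{-\gamma-\eta}$. □

So the exponent $2/7$ in (4.3) cannot be lowered, and $\rho_n$ is the minimax rate up to logarithms, uniformly over the designs on $[0,1]^d$, exactly when $d\le5$ (with $\mathcal F=\mathcal F_0$). We have not determined the exact logarithmic factor, nor the minimax rate for general designs with $\rho_n(\mu)$ of larger order than $n^{-2/7}$.
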